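\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Fr}{\mathsf{F}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Policy gradient noise is the price of causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how noisy policy gradients must be in linear quadratic Gaussian (LQG) control when the order of the plant is large or unknown. At each frequency, the minimax noise is proportional to the gap between the cost spectra of the optimal controller and of a clairvoyant one. The lower bound holds for every stabilizable system and every adaptive experiment, whatever its energy, and a policy gradient method attains it with the exact constant. Measured against the clairvoyant cost, the noise spectrum obeys a Bode integral, and its peak determines the robust stability margin of the LQG loop.
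\end{abstract}

\section{Introduction}

A feedback controller cannot react to a disturbance before measuring it. Bode's integral, and the penalties attached to unstable poles and nonminimum phase zeros, are consequences of this fact. Ziemann, Tsiamis, Sandberg and Matni \cite{source} asked whether limits of this kind also constrain policy gradient methods. They proved a two-point lower bound on the error of gradient estimates and showed that it diverges on several families of systems that are hard to control. Their bound comes without a matching upper bound, vanishes as the input budget grows, and meets the classical limits only through examples.

We show that the connection is an identity. Let $J_\star$ be the optimal cost, and let $J_\infty$ be the optimal cost of a clairvoyant controller that knows all future innovations. For a plant with $d_y$ outputs and large memory $p$, the least excess cost that can be achieved from $n$ samples is asymptotically
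\begin{equation}
\label{eq:law}
    \frac{p\,d_y}{n}\,\big(J_\star-J_\infty\big).
\end{equation}
The same law holds for the error of gradient estimates, frequency by frequency. The reason is that an error at lag $k$ of the noise model forfeits a little $k$-step preview of the disturbance, and no choice of input helps to remove that error.

\paragraph{Problem Formulation}
We consider systems in predictor form,
\begin{equation}
\label{eq:sys}
    y_t=\sum_{k\ge1}\theta_k z_{t-k}+\Sigma^{1/2}e_t,\qquad z_t=\begin{bmatrix}y_t\\u_t\end{bmatrix}\in\mathbb{R}^{d_y+d_u},\qquad t=1,2,\dots
\end{equation}
where $z_t=0$ for $t\le0$, $\Sigma\succ0$ and the $e_t$ are i.i.d.\ $N(0,I)$. State feedback is the case $y=x$, $\theta_1=[A\;\;B]$. A partially observed system $(A,B,C)$ whose Kalman filter is in steady state, with gain $L_f$, has $\theta_k=C(A-L_fC)^{k-1}[L_f\;\;B]$. The cost $J$ is the long-run average of $\E\big[|y_t|^2+|u_t|^2\big]$. Positive definite weights on $y$ and $u$ are absorbed by a change of coordinates.

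As in \cite{source}, the learner collects $n$ samples in one or more experiments of prescribed lengths, each started from rest. Inputs may depend arbitrarily on all earlier data and on independent randomness, subject to
\begin{equation}
\label{eq:budget}
    \textstyle\sum_t\E|u_t|^2\le\beta n .
\end{equation}
We allow $\beta=\infty$. The input power of the optimal controller is denoted by $\beta_\star$.

\subsection{Related Work}

Besides \cite{source}, hard families of systems are constructed in \cite{tsiamis,zeng}, and the variance of the REINFORCE estimator is studied in \cite{preiss,han}. For state feedback, instance-dependent rates are given in \cite{wagenmaker,lee23} in terms of a Hessian and a Fisher information matrix. The closest recent work is \cite{lee26}. It proves a lower bound for learning LQG controllers from offline data, and shows that an example modeled on Doyle's \cite{doyle} and a nonminimum phase example are hard to learn. We obtain the exact constant for growing model order, both for offline data and for arbitrary adaptive experiments, and identify it with classical control quantities for every system.

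The factor $pd_y/n$ is familiar from autoregressive prediction \cite{akaike,lewis} and from Ljung's high-order variance formulas \cite{ljung}. These formulas were used in \cite{gevers,hjalmarsson} to show that closed-loop experiments are best for designs such as minimum variance control. That is the closest precursor of (\ref{eq:law}). It concerns prediction error estimates rather than all estimators. Moreover, the LQG controller depends on the plant through a Wiener--Hopf equation, not frequency by frequency. A waterbed effect for the variance of identified models appears in \cite{rojas}.

Our proofs borrow the comparison with the noncausal optimum \cite{hassibi,goel}, the dual Youla coordinates of closed-loop identification \cite{hansen}, and the van Trees inequality \cite{gill}.

\subsection{Contribution}

Theorem~\ref{thm:lower} is a finite-sample lower bound with universal constants that holds for every system and every budget. Our main result, Theorem~\ref{thm:main}, shows that it is sharp and identifies the spectrum of the gradient noise. Theorem~\ref{thm:bode} expresses this spectrum through the sensitivity function, which yields a Bode integral and a formula for the stability margin. Theorem~\ref{thm:off} gives the exact constant for off-policy data.

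\subsection{Preliminaries}

Let $\lambda$ be the unit delay. A filter $X=\sum_kX_k\lambda^k$ has real matrix coefficients and is evaluated at $\lambda=e^{-i\omega}$. We write $X^*$ for its adjoint and $\int$ for the average over $\omega$. The causal part $[X]_+$ keeps the terms with $k\ge0$, and $X$ is strictly anticausal if $[X]_+=0$. We use the norms
\[
    \|X\|_1=\sum_k\|X_k\|_\Fr,\qquad \|X\|_2^2=\int\|X\|_\Fr^2,\qquad \|X\|_\infty=\sup_\omega\|X\|_{\mathsf{op}} .
\]
For $i=1,2$ we have $\|XYZ\|_i\le\|X\|_1\|Y\|_i\|Z\|_1$ and $\|[X]_+\|_i\le\|X\|_i$. A filter is stable if it is causal and $\|X\|_1<\infty$. By Wiener's lemma, a square stable filter has a stable inverse if and only if its determinant has no zero in $|\lambda|\le1$.

System (\ref{eq:sys}) reads $Fz=e$ with $F=\Sigma^{-1/2}\big([I\;\;0]-\sum_k\theta_k\lambda^k\big)$, and we identify the system with $F$. Throughout, the nominal $F$ is a stable rational filter with full row rank on $|\lambda|\le1$. This covers every stabilizable system with a stable Kalman predictor. The plant itself may be unstable.

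A controller is an equation $M'z=0$, where $M'$ is stable and the $u$-block of $M'(0)$ is square and invertible. It stabilizes a system $F'$ if $\left[\begin{smallmatrix}F'\\M'\end{smallmatrix}\right]$ has a stable inverse. Then $z=T'e$, where the closed loop $T'$ is the first block column of that inverse, and $J(M';F')=\|T'\|_2^2$. Otherwise $J(M';F')=\infty$. The optimal cost is $J_\star(F')$.

Constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may depend on the nominal system and the nominal experiment. They never depend on $n$, on the radius $\e$, or on the perturbed system.

\paragraph{The Price of Causality}
The following form of the LQG solution is standard. Proofs of the three lemmas in this section are in the appendix.

\begin{lemma}
\label{lem:fact}
There are stable rational filters $M,T,V$ such that
\[
    \begin{bmatrix}F\\M\end{bmatrix}\begin{bmatrix}T&V\end{bmatrix}=I,\qquad V^*V=I,\qquad U\triangleq V^*T=\sum_{l\ge1}U_l\lambda^{-l}.
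\]
The solutions of $FT'=I$ are $T'=T+Vq$, where $q=MT'$. With $\Omega\triangleq(FF^*)^{-1}$ they satisfy
\begin{equation}
\label{eq:pyth}
    (T+Vq)^*(T+Vq)=\Omega+(U+q)^*(U+q).
\end{equation}
\end{lemma}

For a causal controller $q$ is causal, hence orthogonal to $U$. So $M$ is optimal and $J_\star=\|T\|_2^2$. A controller that sees $e$ exactly $k$ steps ahead can cancel $U_1,\dots,U_k$, so its optimal cost is $J_k=J_\star-\sum_{l\le k}\|U_l\|_\Fr^2$. A clairvoyant controller takes $q=-U$ and pays $J_\infty=\int\tr\Omega$. We define
\begin{equation}
\label{eq:nu}
    \nu(\omega)\triangleq\|U\|_\Fr^2=\|T\|_\Fr^2-\tr\Omega,\qquad \Delta\triangleq\int\nu=J_\star-J_\infty .
\end{equation}
Thus $\nu$ is the optimal cost spectrum minus the clairvoyant cost spectrum.

\paragraph{Policy Gradients}
We parametrize policies as $M_q=M-qF$ with $q$ stable. On the nominal system the closed loop is $T+Vq$ and the cost is $J_\star+\|q\|_2^2$. A perturbed system is $F'=F-\delta$, where $\delta$ is stable and $\delta(0)=0$. We set
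\[
    g(q;\delta)\triangleq\tfrac12\nabla_qJ(M_q;F-\delta),\qquad a\triangleq\delta T,\qquad b\triangleq\delta V .
\]
The nominal Hessian is $2I$. Hence $\|\hat g-g\|_2^2$ is the cost that a gradient error inflicts on a Newton step, and it does not depend on any state-space realization.

\begin{lemma}
\label{lem:grad}
Suppose that $I-a-bq$ has a stable inverse $W$. Then $M_q$ stabilizes $F-\delta$ with closed loop $T'=(T+Vq)W$, and with $V'=V+T'b$,
\[
    g(q;\delta)=\big[V'^*\,T'\,W^*\big]_+ .
\]
If $g(q;\delta)=0$, then $M_q$ is optimal for $F-\delta$, and a stabilizing controller with closed loop $T''$ has excess cost $\|V'M_qT''\|_2^2$.
\end{lemma}

The linearization of $g(0;\delta)$ at $\delta=0$ is
\begin{equation}
\label{eq:L}
    L\delta\triangleq[Ua]_++[b^*T^*T]_+ .
\end{equation}

\begin{lemma}
\label{lem:local}
Let $\e$ be sufficiently small and $\|\delta\|_1,\|\delta'\|_1\le2\e$.
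\begin{enumerate}
\item[(i)] The iteration $q\leftarrow q-g(q;\delta)$, started at $0$, converges geometrically to a zero $q(\delta)$ of $g(\cdot\,;\delta)$, and $\|q(\delta)\|_1\lesssim\e$.
\item[(ii)] Both $\psi=g(0;\cdot)$ and $\psi=-q(\cdot)$ satisfy $\|\psi(\delta')-\psi(\delta)-L(\delta'-\delta)\|_2\lesssim\e\|\delta'-\delta\|_2$.
\item[(iii)] The excess cost of $M_{q(\delta')}$ on $F-\delta$ is at most $(1+O(\e))\|q(\delta')-q(\delta)\|_2^2$.
\end{enumerate}
\end{lemma}

\section{The Exact Error of Policy Gradient Estimation}

\subsection{Local Minimax Complexities}

Following \cite{source}, we ask for the gradient at the nominal optimum, uniformly over a class $\mathcal{C}$ of nearby systems. To resolve the error by frequency, fix a measurable weight $h(\omega)\in[0,1]$, for example the indicator of a band. Define
\begin{align*}
    \mathfrak{M}_h(\mathcal{C})&\triangleq\inf\sup_{F-\delta\in\mathcal{C}}\E\big\|h\,\big(\hat g-g(0;\delta)\big)\big\|_2^2,&
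    \mathfrak{E}(\mathcal{C})&\triangleq\inf\sup_{F'\in\mathcal{C}}\E\big[J(\hat M;F')-J_\star(F')\big].
\end{align*}
The infima run over all experiments satisfying (\ref{eq:budget}) and over all estimates $\hat g$, respectively controllers $\hat M$, computed from the data.

\paragraph{Constructing Hard Instances}
The hard instances of \cite{source} leave the optimal closed loop unchanged, which means $a=0$. We take $b=0$ instead. Let $\phi_1,\dots,\phi_p$ be orthonormal scalar stable filters with $\phi_j(0)=0$, and put $\Lambda=\sup_\omega\sum_j|\phi_j|^2$. For $r>0$ let
\begin{equation}
\label{eq:family}
    \mathcal{H}=\Big\{(I-a)F\;:\;a=\sum_{j=1}^p x_j\phi_j,\quad x_j\in[-r,r]^{d_y\times d_y}\Big\}.
\end{equation}
These systems share one transfer function from $u$ to $y$. They differ only in the color of the noise.

\begin{theorem}
\label{thm:lower}
Suppose that $\eta\triangleq rd_y\Lambda\le1/10$. For every $n$ and every budget $\beta\le\infty$,
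\begin{equation}
\label{eq:lower}
    \mathfrak{M}_h(\mathcal{H})\ge\frac{d_y}{n}\left(\sum_{j=1}^p\big\|h\,[U\phi_j]_+\big\|_2^2-\Big(20\eta+\frac{10}{nr^2}\Big)\Lambda\Delta\right).
\end{equation}
The same bound with $h=1$ holds for $\mathfrak{E}(\mathcal{H})$.
\end{theorem}

For $\phi_j=\lambda^j$ we have $\Lambda=p$ and $\|[U\phi_j]_+\|_2^2=J_\star-J_j$. Taking $r=(npd_y)^{-1/3}$ gives, for every system and every $n\ge1000p^2d_y^2$,
\[
    \mathfrak{E}(\mathcal{H})\ge\frac{d_y}{n}\left(\sum_{j=1}^p(J_\star-J_j)-30\Big(\frac{p^2d_y^2}{n}\Big)^{1/3}p\,\Delta\right).
\]
So lag $j$ of the model costs $d_y/n$ times the value of $j$ steps of preview.

\medskip
\textit{Proof of Theorem~\ref{thm:lower}.}
We have $\|a\|_\infty\le\eta$. By the maximum principle $W=(I-a)^{-1}$ is stable, and $\|W-I\|_\infty\le s\triangleq\eta/(1-\eta)$.

\emph{Information.} The signal $w=Fz$ satisfies $w=aw+e$, whatever the inputs. Given the past and the learner's random seed, $y_t$ and $w_t$ determine each other by a map that does not depend on $x$. Every experiment is therefore equivalent to observing the seed and $n$ samples of $w$. The Fisher information in a direction $\dot x$, with $\dot a=\sum_j\dot x_j\phi_j$, is
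\[
    \sum_t\E|(\dot aw)_t|^2\le n\|\dot aW\|_2^2\le n(1-\eta)^{-2}|\dot x|^2 .
\]

\emph{Targets.} Since $\delta=aF$ gives $b=0$, Lemma~\ref{lem:grad} shows that the gradient is $\psi_1=[UWW^*]_+$. A controller stabilizes $(I-a)F$ if and only if it stabilizes $F$. If its closed loop with $F$ is $T+V\hat q$, then its closed loop with $(I-a)F$ is $(T+V\hat q)W$. By (\ref{eq:pyth}) its excess cost is
\begin{equation}
\label{eq:excess}
    \big\|\hat qW+[UW]_+\big\|_2^2\ge(1+\eta)^{-2}\|\hat q+\psi_2\|_2^2,\qquad\psi_2\triangleq[UW]_+(I-a).
\end{equation}
It suffices to bound the error in estimating $h\psi_1$ and $\psi_2$.

\emph{Derivatives.} The coordinate directions of $a$ are $D=E\phi_j$, where $E$ is a matrix unit. Then
\[
    \partial_D\psi_1=[UWDWW^*+UWW^*D^*W^*]_+,\qquad
    \partial_D\psi_2=[UWDW]_+(I-a)-[U(W-I)]_+D .
\]
At $a=0$ both equal $[UD]_+$, because $[UD^*]_+=0$. From $\sum_E\|XEY\|_\Fr^2=\|X\|_\Fr^2\|Y\|_\Fr^2$ we get
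\[
    \sum_D\|XDY\|_2^2\le d_y\Lambda\|X\|_2^2\|Y\|_\infty^2 ,
\]
and the same with $D^*$ in place of $D$. Put $\gamma=d_y\Lambda\Delta$ and replace the factors $W$, $W^*$ and $I-a$ by $I$ one at a time. This bounds $\big(\sum_D\|\partial_D\psi_i-[UD]_+\|_2^2\big)^{1/2}$ by
\[
    2\big((1+s)^3-1\big)\sqrt\gamma\quad(i=1),\qquad\big((1+s)^2-1+\eta(1+s)^2+s\big)\sqrt\gamma\quad(i=2).
\]
Both are at most $8\eta\sqrt\gamma$.

\emph{Conclusion.} Let $\gamma_h=\sum_D\|h[UD]_+\|_2^2=d_y\sum_j\|h[U\phi_j]_+\|_2^2$, and note that $\gamma_h\le\gamma$. By (\ref{eq:excess}) and the van Trees inequality (Lemma~\ref{lem:vt}), both risks are at least
\[
    \frac{(\sqrt{\gamma_h}-8\eta\sqrt\gamma)_+^2}{(1+\eta)^2\big(n(1-\eta)^{-2}+\pi^2/r^2\big)} .
\]
The numerator lies between $\gamma_h-16\eta\gamma$ and $\gamma$. The reciprocal of the denominator is at least $n^{-1}(1-4\eta-10/(nr^2))$. This gives (\ref{eq:lower}). \hfill$\blacksquare$

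\subsection{A Matching Policy Gradient Method}

From now on the memory $p=p_n$ grows with the sample size, with
\begin{equation}
\label{eq:p}
    p\to\infty,\qquad p\le n^{1/5},\qquad\sum_{k>p}\|F_k\|_\Fr=o(n^{-1/2}).
\end{equation}
The last condition is automatic for state feedback, and in general it holds once $p$ exceeds a suitable multiple of $\log n$. We consider all nearby systems whose memory beyond lag $p$ is statistically negligible:
\[
    \mathcal{N}_n(\e)=\Big\{F'\;:\;F'(0)=F(0),\quad\|F'-F\|_1\le\e,\quad\sum_{k>p}\|F'_k\|_\Fr\le n^{-1/2}\Big\}.
\]
We write $X\simeq c$ if $\lim_{\e\to0}\limsup_{n\to\infty}|X-c|=0$.

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:p}). For every budget $\beta_\star<\beta\le\infty$ and every weight $h$,
\[
    \frac np\,\mathfrak{M}_h\big(\mathcal{N}_n(\e)\big)\simeq d_y\int h^2\nu,
    \qquad\qquad
    \frac np\,\mathfrak{E}\big(\mathcal{N}_n(\e)\big)\simeq d_y\,(J_\star-J_\infty).
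\]
One experiment and one gradient estimator attain the first limit for all $h$ at once. Gradient descent with this estimator attains the second.
\end{theorem}

The experiment runs a controller $M'$ with dither,
\begin{equation}
\label{eq:dither}
    M'(z-\sigma\xi)=0,\qquad \xi_t\ \text{i.i.d.}\ N(0,I),\quad\sigma>0 .
\end{equation}
On a system $F'$ with closed loop $T'$ this gives $z=T'e+\sigma(I-T'F')\xi$. We regress $y_t$ on $z_{t-1},\dots,z_{t-p}$ by least squares and call the fitted system $\hat F$, normalized so that $\hat F(0)=F(0)$.

Fix a rational controller $M_{\rm x}$ that stabilizes $F$, and let $\Phi$ be the spectral density of $z$ when (\ref{eq:dither}) is run with $M_{\rm x}$ on $F$. Since $Fz=e$ and $M_{\rm x}z=\sigma M_{\rm x}\xi$,
\begin{equation}
\label{eq:Phi}
    \Phi^{-1}=F^*F+\sigma^{-2}M_{\rm x}^*(M_{\rm x}M_{\rm x}^*)^{-1}M_{\rm x}\succ0 .
\end{equation}
Define
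\[
    c_h(\Phi)\triangleq\int h^2\,\nu\,\tr\big(T^*\Phi^{-1}T\big).
\]

\begin{lemma}
\label{lem:ls}
Let $\e$ be sufficiently small, $p\to\infty$ and $p\le n^{1/4}$. Run (\ref{eq:dither}) for $n$ steps on $F'\in\mathcal{N}_n(\e)$, with $\|M'-M_{\rm x}\|_1\le\e$. There is an event $\mathcal{G}$ of probability $1-O(n^{-2})$ on which $\|\hat F-F'\|_1=o(1)$, and
\[
    \E\big[\|\hat F-F'\|_2^2;\mathcal{G}\big]\lesssim\frac pn,\qquad
    \E\big[\|hL(\hat F-F')\|_2^2;\mathcal{G}\big]\le\frac pn\big(c_h(\Phi)+O(\e)+o(1)\big).
\]
\end{lemma}

The proof is in the appendix. Its main point is that the two terms of (\ref{eq:L}) behave differently at high lags. The first is a Toeplitz operator, so every high lag contributes the same amount. The second, which is the term exploited in \cite{source}, is a Hankel operator, so high lags contribute nothing in the limit.

\medskip
\textit{Proof of Theorem~\ref{thm:main}.}
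\emph{Lower bounds.} Fix $\tau>0$ and an integer $m$. In (\ref{eq:family}) take $\phi_j=\lambda^j$ for $j\le p-m$, and $r=\tau/\sqrt n$. Then $\|aF\|_1\le pd_yr\|F\|_1\to0$ and
\[
    \sum_{k>p}\|(aF)_k\|_\Fr\le\frac{d_y\tau}{\sqrt n}\sum_{i\ge m}\sum_{k>i}\|F_k\|_\Fr .
\]
The $F_k$ decay geometrically, so the right side is at most $n^{-1/2}/2$ for a suitable $m=m(\tau)$. Hence $\mathcal{H}\subset\mathcal{N}_n(\e)$ for large $n$. Also $\eta\to0$, and $\|h[U\lambda^j]_+\|_2^2\to\int h^2\nu$ as $j\to\infty$. Theorem~\ref{thm:lower} now gives
\[
    \liminf_{n\to\infty}\frac np\,\mathfrak{M}_h(\mathcal{N}_n(\e))\ge d_y\int h^2\nu-\frac{10d_y\Delta}{\tau^2},
\]
and likewise for $\mathfrak{E}$. Let $\tau\to\infty$.

\emph{Upper bounds.} Run (\ref{eq:dither}) with $M'=M_{\rm x}=M$. The expected input power is at most its stationary value, which tends to $\beta_\star$ as $\sigma,\e\to0$. Fix $\sigma$ so small that (\ref{eq:budget}) holds for small $\e$. Since $FT=I$ and $MT=0$, equation (\ref{eq:Phi}) gives $T^*\Phi^{-1}T=I$. Thus $c_h(\Phi)=d_y\int h^2\nu$.

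Put $\hat\delta=F-\hat F$ if $\|F-\hat F\|_1\le2\e$, and $\hat\delta=0$ otherwise. The gradient estimator is $g(q;\hat\delta)$, and gradient descent with it converges to $q(\hat\delta)$. For large $n$ we have $\hat\delta-\delta=F'-\hat F$ on $\mathcal{G}$. By Lemma~\ref{lem:local}(ii), on that event,
\[
    \big\|h\big(\psi(\hat\delta)-\psi(\delta)\big)\big\|_2\le\|hL(\hat F-F')\|_2+O(\e)\|\hat F-F'\|_2
\]
for both $\psi=g(0;\cdot)$ and $\psi=-q(\cdot)$. Off $\mathcal{G}$ the left side is bounded. By Lemma~\ref{lem:ls} its mean square is at most $(p/n)(c_h(\Phi)+O(\e)+o(1))$. This bounds $\mathfrak{M}_h$, and by Lemma~\ref{lem:local}(iii) it also bounds $\mathfrak{E}$. \hfill$\blacksquare$

\paragraph{Systems of Unknown Order}
If only a decay rate of the predictor is known, the relevant neighborhood does not depend on $n$.

\begin{corollary}
\label{cor:order}
Let $\rho\in(0,1)$ satisfy $\sum_k\rho^{-k}\|F_k\|_\Fr<\infty$. Let $\mathcal{D}(\e)$ be the class of rational $F'$, of any order, with $F'(0)=F(0)$ and $\|F'_k-F_k\|_\Fr\le\e\rho^k$ for all $k$. For every $\beta>\beta_\star$,
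\[
    \frac{n}{\log n}\,\mathfrak{E}\big(\mathcal{D}(\e)\big)\simeq\frac{d_y\,(J_\star-J_\infty)}{2\log(1/\rho)} .
\]
\end{corollary}

\textit{Proof of Corollary~\ref{cor:order}.}
Take $p=\lceil\log n/(2\log(1/\rho))\rceil$. Then (\ref{eq:p}) holds for large $n$, and $\mathcal{D}(\e)\subset\mathcal{N}_n(\e/(1-\rho))$ for small $\e$ and large $n$. This gives the upper bound. The hard instances in the preceding proof are rational and satisfy
\[
    \rho^{-k}\|(aF)_k\|_\Fr\le d_yr\rho^{-(p-m)}\sum_i\rho^{-i}\|F_i\|_\Fr\le d_y\tau\rho^{m-1}\sum_i\rho^{-i}\|F_i\|_\Fr .
\]
They lie in $\mathcal{D}(\e)$ once $m=m(\tau,\e)$ is large, which gives the lower bound. \hfill$\blacksquare$

\medskip
Knowledge of the nominal system is not needed to reach the constant. Without it the output may be destabilizing with small probability, so we truncate the loss.

\begin{proposition}
\label{prop:universal}
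Assume (\ref{eq:p}), and let $M_{\rm x}$ be any rational controller that stabilizes $F$. Run (\ref{eq:dither}) with $M_{\rm x}$ for $n_1=\lceil n/\log n\rceil$ steps and fit a model. Spend the remaining samples on a second experiment (\ref{eq:dither}) with the optimal controller of that model. Fit a model to the second experiment and output its optimal controller $\hat M$. Then, uniformly over $F'\in\mathcal{N}_n(\e)$,
\[
    \E\min\big\{1,\,J(\hat M;F')-J_\star(F')\big\}\le\frac pn\big(d_y\Delta+O(\e)+o(1)\big).
\]
\end{proposition}

\textit{Proof of Proposition~\ref{prop:universal}.}
Multiplying a model on the left by a constant invertible matrix does not change its optimal controller, so $\Sigma$ need not be known. By Lemma~\ref{lem:ls}, the first model is within $2\e$ of $F$ except with probability $O(n_1^{-2})=o(1/n)$. By Lemmas~\ref{lem:grad} and \ref{lem:local}, its optimal controller is then $M_q$ with $\|q\|_1\lesssim\e$, up to an invertible left factor that does not affect (\ref{eq:dither}). Condition on the first experiment and repeat the upper bound of Theorem~\ref{thm:main}, applying Lemma~\ref{lem:ls} around $M$ with $M'=M_q$ and radius $O(\e)$. \hfill$\blacksquare$

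\subsection{Consequences of Theorems~\ref{thm:lower} and \ref{thm:main}}

Since $\nu$ is the spectrum of the gradient noise, constraints on feedback loops become constraints on that noise. Let $G$ be the transfer function of the plant, and write the optimal controller as $u=Ky$. Its generalized stability margin \cite{vinnicombe} is
\[
    \mathfrak{m}\triangleq\left\|\begin{bmatrix}G\\I\end{bmatrix}(I-KG)^{-1}\begin{bmatrix}-K&I\end{bmatrix}\right\|_\infty^{-1}.
\]
We measure the noise against the clairvoyant cost by $\mathcal{R}\triangleq U\Omega^{-1}U^*$. With one input and one output, $\mathcal{R}=\nu/\Omega$.

\begin{theorem}
\label{thm:bode}
We have $1+\|\mathcal{R}\|_\infty=\mathfrak{m}^{-2}$, and at almost every frequency
\begin{equation}
\label{eq:pointwise}
    \det(I+\mathcal{R})=\frac{\det(I+G^*G)\,\det(I+KK^*)}{|\det(I-KG)|^2}.
\end{equation}
Let $\mu$ range over the unstable poles of $G$ and of $K$, with multiplicity. Then
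\begin{equation}
\label{eq:bode}
    \int\log\det(I+\mathcal{R})=2\sum_\mu\log|\mu|+\int\log\det(I+G^*G)+\int\log\det(I+KK^*).
\end{equation}
If $d_y=d_u=1$ and the plant has a zero $\zeta$ with $|\zeta|>1$, then
\begin{equation}
\label{eq:poisson}
    \int\frac{|\zeta|^2-1}{|\zeta-e^{i\omega}|^2}\,\log(1+\mathcal{R})\ge2\sum_\mu\log\left|\frac{\zeta\bar\mu-1}{\zeta-\mu}\right| .
\end{equation}
\end{theorem}

\textit{Proof of Theorem~\ref{thm:bode}.}
The filter $V^*-UF$ maps $T$ to $0$ and $V$ to $I$, so it equals $M$. As $FV=0$, this gives $MM^*=I+\mathcal{R}$. Write $V=\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]V_u$ and $M=M_u[-K\;\;I]$. Then $MV=I$ says that $V_uM_u=(I-KG)^{-1}$. Therefore $\mathfrak{m}^{-1}=\|VM\|_\infty=\|M\|_\infty$, which is the first claim. Next, $V^*V=I$ gives $|\det V_u|^{-2}=\det(I+G^*G)$, while $\det MM^*=|\det M_u|^2\det(I+KK^*)$. These yield (\ref{eq:pointwise}).

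The rest is the classical argument \cite{freudenberg}. The function $f=\det V_u\det M_u=1/\det(I-KG)$ is analytic on $|\lambda|\le1$, and $f(0)=1$ because $G$ is strictly causal. Both factorizations are coprime, so the zeros of $f$ in the open disc are the points $1/\mu$. Jensen's formula gives $\int\log|f|=\sum_\mu\log|\mu|$, which proves (\ref{eq:bode}). In the scalar case $MV=1$ forces $f(1/\zeta)=1$, and $1+\mathcal{R}\ge|f|^2$. The Poisson--Jensen formula at $1/\zeta$ gives (\ref{eq:poisson}). \hfill$\blacksquare$

\paragraph{A Waterbed for Gradient Noise}
Suppose that the noise is unit white noise at the actuators and sensors: $x_{t+1}=Ax_t+B(u_t+w_t)$ and $y_t=Cx_t+v_t$. Then $e=F\left[\begin{smallmatrix}v\\-w\end{smallmatrix}\right]$, so $FF^*=I$ and $\nu=\tr\mathcal{R}$. With one input and one output, the noise spectrum itself satisfies
\[
    \int\log(1+\nu)\ge2\sum_\mu\log|\mu|,\qquad\qquad\max_\omega\nu=\mathfrak{m}^{-2}-1 .
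\]
If the gradient of an unstable plant can be estimated accurately in one band, it must be noisy in another. By (\ref{eq:poisson}), the peak of the noise diverges as a nonminimum phase zero approaches an unstable pole.

\paragraph{Every Fragile Loop Is Hard to Learn}
Doyle showed that LQG controllers have no guaranteed margins \cite{doyle}. A small margin makes learning expensive even when the model has only a few states to spare.

\begin{corollary}
\label{cor:doyle}
For small $\e>0$, let $\mathcal{C}$ consist of the rational $F'$ with $F'(0)=F(0)$ and $\|F'-F\|_1\le\e$ whose order exceeds that of $F$ by at most $2d_y$. For every budget,
\[
    \liminf_{n\to\infty}\;n\min\big\{\mathfrak{M}_1(\mathcal{C}),\mathfrak{E}(\mathcal{C})\big\}\ge2d_y\max_\omega\nu\ge2d_y\,\frac{\mathfrak{m}^{-2}-1}{\|F\|_\infty^2}.
\]
\end{corollary}

\textit{Proof of Corollary~\ref{cor:doyle}.}
For a nonreal $\alpha$ with $|\alpha|<1$, let $k_\alpha=\sqrt{1-|\alpha|^2}\,\lambda/(1-\alpha\lambda)$. Let $\phi_1,\phi_2$ be a real orthonormal basis of the span of $k_\alpha$ and $k_{\bar\alpha}$, and take $r=n^{-1/3}$. Then $\mathcal{H}\subset\mathcal{C}$ for large $n$. By Theorem~\ref{thm:lower} the limit inferior is at least $d_y\sum_j\|[U\phi_j]_+\|_2^2$.

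Expanding in powers of $\lambda$ gives $\|[Uk_\alpha]_+\|_2=\|\sum_lU_l\alpha^{l-1}\|_\Fr$. As $\alpha\to e^{i\omega}$ with $0<\omega<\pi$, the Gram matrix of $k_\alpha,k_{\bar\alpha}$ tends to $I$. Hence the sum tends to $2\nu(\omega)$. Finally, $\nu$ is even and continuous, and $\tr\mathcal{R}=\|UF\|_\Fr^2\le\|F\|_\infty^2\,\nu$. \hfill$\blacksquare$

\medskip
There is a converse. Theorem~\ref{thm:bode} gives $U^*U\preceq(\mathfrak{m}^{-2}-1)\Omega$, and hence $\Delta\le(1-\mathfrak{m}^2)J_\star$. In the setting of Theorem~\ref{thm:main}, the leading term of the \emph{relative} excess cost is therefore at most $(1-\mathfrak{m}^2)\,pd_y/n$ for every system.

\paragraph{The Curse of Dimensionality}
Let $\mathfrak{B}$ be the right side of (\ref{eq:bode}) and $d=\min(d_u,d_y)$. As $\mathcal{R}$ has rank at most $d$, concavity of the logarithm gives $\mathfrak{B}\le d\log(1+d^{-1}\int\tr\mathcal{R})$. Thus
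\[
    \Delta\ge\frac{d\,\big(e^{\mathfrak{B}/d}-1\big)}{\|F\|_\infty^2}.
\]
For state feedback with $\Sigma=I$ we have $\|F\|_\infty^2\le(1+\|A\|_{\mathsf{op}})^2+\|B\|_{\mathsf{op}}^2$. So for \emph{every} single-input system with bounded matrices, $\Delta$ is at least a constant times $\prod_\mu|\mu|^2-1$. This is exponential in the number of poles of modulus at least $2$, say.

The term $\int\log\det(I+G^*G)$ covers stable examples. The single-input chain in \cite{source} has $k$ states, diagonal $\rho\in(0,1)$ and coupling $2$. One entry of its transfer function is $2^{k-1}\lambda^k/(1-\rho\lambda)^k$. Hence $\mathfrak{B}\ge(k-1)\log4$ and $\Delta\ge(4^{k-1}-1)/17$.

\section{Extension to Off-Policy Data}

Suppose now that the learner does not choose the experiment. It receives one trajectory of length $n$ from (\ref{eq:dither}), run with a fixed rational stabilizing controller $M_{\rm x}$. Let $\mathfrak{M}_h^\Phi$ and $\mathfrak{E}^\Phi$ be the corresponding minimax risks.

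\begin{theorem}
\label{thm:off}
Assume (\ref{eq:p}). Then
\[
    \frac np\,\mathfrak{M}_h^\Phi\big(\mathcal{N}_n(\e)\big)\simeq\int h^2\,\nu\,\tr(T^*\Phi^{-1}T),
    \qquad
    \frac np\,\mathfrak{E}^\Phi\big(\mathcal{N}_n(\e)\big)\simeq\int\nu\,\tr(T^*\Phi^{-1}T).
\]
\end{theorem}

At each frequency, the price of causality is multiplied by the ratio of the optimal signal spectrum $TT^*$ to the spectrum of the data. By (\ref{eq:Phi}) this factor is at least $d_y$, with equality exactly where $M_{\rm x}T=0$.

\medskip
\textit{Proof of Theorem~\ref{thm:off}.}
The upper bounds follow from Lemmas~\ref{lem:local} and \ref{lem:ls} as in Theorem~\ref{thm:main}.

For the lower bounds, factor $\Phi=ZZ^*$ with $Z$ and $Z^{-1}$ stable and rational. Take $\delta=\sum_{j=1}^{p-m}x_j\lambda^jZ^{-1}$, where the entries of the $x_j$ lie in $[-r,r]$ and $r=\tau/\sqrt n$. As before, $\|\delta\|_1=o(1)$, and $F-\delta\in\mathcal{N}_n(\e)$ for a suitable $m=m(\tau)$ and large $n$.

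The law of $u_t$ given $y_t$ and the past does not depend on $x$. The Fisher information in a direction $\dot x$ is therefore
\[
    \sum_t\E|(\dot\delta z)_t|^2\le(1+o(1))\,n\|\dot\delta Z\|_2^2=(1+o(1))\,n|\dot x|^2,
\]
because the stationary spectral density of $z$ under $F-\delta$ tends to $\Phi$ uniformly. Apply Lemma~\ref{lem:local}(ii) with radius $o(1)$. It shows that the partial derivatives of $g(0;\delta)$ and of $-q(\delta)$ are uniformly within $o(1)$ of $L(E\lambda^jZ^{-1})$, where $E$ is the relevant matrix unit. By Lemmas~\ref{lem:vt} and \ref{lem:lags}, the $h$-weighted error in estimating either target is at least
\[
    \frac pn\cdot\frac{c_h(\Phi)-o(1)}{1+\pi^2/\tau^2}.
\]
Letting $\tau\to\infty$ proves the claim for $\mathfrak{M}_h^\Phi$.

It remains to turn a controller $\hat M$ into an estimate of $q_\star=q(\delta)$. The determinant of $\hat MV$ is bounded and analytic in the disc and nonzero at $0$. So $\hat q=-(\hat MV)^{-1}\hat MT$ is defined almost everywhere on the circle. We may assume that $\hat M$ stabilizes $F-\delta$, with closed loop $T''$. The equations $\hat MT''=0$ and $(F-\delta)T''=I$ give $T''=(T+V\hat q)(I-a-b\hat q)^{-1}$. Put $X=\hat q-q_\star$ and $Y=M_{q_\star}T''$. Then $X=Y(I-a-bq_\star-bX)$, so at almost every frequency
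\[
    \|Y\|_\Fr\ge\frac{\|X\|_\Fr}{1+o(1)+o(1)\|X\|_\Fr}\ge(1-o(1))\min\{\|X\|_\Fr,2\}.
\]
Let $\tilde q$ be the pointwise projection of $\hat q$ onto the Frobenius unit ball, which contains $q_\star$. Then $\|\tilde q-q_\star\|_\Fr\le\min\{\|X\|_\Fr,2\}$. By Lemma~\ref{lem:grad} the excess cost is $\|V'Y\|_2^2$, and $\|V'-V\|_\infty=o(1)$. It is therefore at least $(1-o(1))\|\tilde q-q_\star\|_2^2$. Since $\tilde q$ is a function of the data, the estimation bound applies. \hfill$\blacksquare$

\section{Discussion}

For plants of large or unknown order, the limits of control reach policy gradient methods through one function, the gap $\nu$ between the causal and clairvoyant cost spectra. Its mean is the constant in the learning rate. Measured against the clairvoyant cost, its peak gives the stability margin and its logarithmic integral is Bode's.

The upper bounds are asymptotic. The sample size at which they take effect depends on the system and on the dither level. They use a plug-in gradient estimator, and we do not claim that REINFORCE attains them. The cost must be a function of measured signals. Finally, the instances (\ref{eq:family}) need spare states, so the results do not describe models whose minimal order is known exactly. There, additional excitation can reduce the error, and the bounds of \cite{source,wagenmaker,lee23,lee26} are the relevant ones.

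\appendix
\section{Auxiliary Lemmas}

\paragraph{Proofs for the Preliminary Results}

\textit{Proof of Lemma~\ref{lem:fact}.}
A stable rational matrix with full row rank on the closed disc can be completed to a square one with a stable rational inverse \cite{vidyasagar}. This gives $M,T,V$ satisfying the first identity. Then $V^*V\succ0$ on the circle, so $V^*V=O^*O$ with $O$ and $O^{-1}$ stable and rational. Replace $(V,M)$ by $(VO^{-1},OM)$. Next put $X=[V^*T]_+$ and replace $(T,M)$ by $(T-VX,M+XF)$. Both steps preserve the first identity, and together they give the other two.

From $TF+VM=I$ we get $T'=T+VMT'$ whenever $FT'=I$. At each frequency $V$ is an orthonormal basis of $\ker F$, so $I=F^*\Omega F+VV^*$. Multiplying by $(T+Vq)^*$ on the left and by $T+Vq$ on the right gives (\ref{eq:pyth}). \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:grad}.}
Direct multiplication gives $\left[\begin{smallmatrix}F-\delta\\M_q\end{smallmatrix}\right][T'\;\;V']=I$. Since $dW=Wb\,dq\,W$, we have $dT'=V'\,dq\,W$. Hence $dJ=2\langle V'^*T'W^*,dq\rangle$ for causal $dq$, which is the formula for $g$.

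Suppose $g=0$. The filter $(W^*)^{-1}$ contains no positive powers of $\lambda$, so $V'^*T'$ is strictly anticausal. Every closed loop of $F-\delta$ can be written $T''=T'+V'M_qT''$ with $M_qT''$ causal. The two summands are therefore orthogonal. \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:local}.}
Substitute $W=\sum_k(a+bq)^k$ in Lemma~\ref{lem:grad}. The terms of degree at most one in $(q,\delta)$ are
\[
    [U+q+Ua+Ua^*+b^*T^*T]_+=q+L\delta .
\]
Write $g=q+L\delta+R(q,\delta)$. For some constant $c$, the part of $R$ of degree $j\ge2$ is the causal part of a sum of at most $c^j$ products. Each product has $j$ factors from $q,\delta$ and their adjoints, and at most $cj$ factors from $T,V$ and their adjoints. Changing one factor at a time gives, for $i=1,2$,
\begin{equation}
\label{eq:rem}
    \|R(q',\delta')-R(q,\delta)\|_i\lesssim\e\big(\|q'-q\|_i+\|\delta'-\delta\|_i\big)
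\end{equation}
whenever all four arguments have $\|\cdot\|_1$-norm $O(\e)$. Also $R(0,0)=0$.

The operator $L$ is bounded in both norms, say by $\ell$. For small $\e$, the map $q\mapsto q-g=-L\delta-R(q,\delta)$ sends the ball $\|q\|_1\le(2\ell+1)\e$ into itself and is a $\frac12$-contraction there. This proves (i).

For $\psi=g(0;\cdot)$, claim (ii) is (\ref{eq:rem}). For $\psi=-q(\cdot)$, subtract the two fixed point equations. Then (\ref{eq:rem}) gives first $\|q(\delta')-q(\delta)\|_2\lesssim\|\delta'-\delta\|_2$, and then (ii).

Finally let $X=q(\delta')-q(\delta)$. By (\ref{eq:rem}), $\|g(q(\delta)+tX;\delta)-tX\|_2\lesssim\e t\|X\|_2$ for $t\in[0,1]$. By Lemma~\ref{lem:grad} the excess cost is $2\int_0^1\langle g(q(\delta)+tX;\delta),X\rangle\,dt$, and (iii) follows. \hfill$\blacksquare$

\paragraph{Information-Theoretic Lower Bounds}
We use the following form of the van Trees inequality \cite{gill}.

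\begin{lemma}
\label{lem:vt}
Let the data have a nondegenerate Gaussian law that depends smoothly on $x\in[-r,r]^N$, with Fisher information at most $\mathcal{I}\cdot I$. Let $\psi$ be a Lipschitz map from the cube to a real Hilbert space. Suppose that vectors $f_1,\dots,f_N$ satisfy $\sum_j\|f_j\|^2=\gamma_0$ and $\sum_j\|\partial_j\psi-f_j\|^2\le\gamma_1$ almost everywhere. Then every estimator, possibly randomized, satisfies
\[
    \sup_x\E\|\hat\psi-\psi(x)\|^2\ge\frac{(\sqrt{\gamma_0}-\sqrt{\gamma_1})_+^2}{\mathcal{I}+\pi^2/r^2}.
\]
\end{lemma}

\textit{Proof of Lemma~\ref{lem:vt}.}
We may assume that the risk is finite and $\gamma_0>\gamma_1$. Draw the $x_j$ independently with density $r^{-1}\cos^2(\pi x_j/2r)$, which has Fisher information $\pi^2/r^2$. Let $s_j$ be the derivative in $x_j$ of the joint log-density of $x$ and the data. Then $\E\,ss^\top\preceq(\mathcal{I}+\pi^2/r^2)I$. The prior vanishes on the boundary, so integration by parts gives
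\[
    \E\Big\langle\hat\psi-\psi,\sum_js_jf_j\Big\rangle=\sum_j\E\langle\partial_j\psi,f_j\rangle\ge\gamma_0-\sqrt{\gamma_0\gamma_1}.
\]
Since $\E\|\sum_js_jf_j\|^2\le(\mathcal{I}+\pi^2/r^2)\gamma_0$, the Cauchy--Schwarz inequality finishes the proof. \hfill$\blacksquare$

\paragraph{Least Squares with Growing Memory}
Let $\Phi=ZZ^*$, where $Z$ and $Z^{-1}$ are stable and rational.

\begin{lemma}
\label{lem:lags}
Let $E$ range over the $d_y\times(d_y+d_u)$ matrix units. Then
\[
    \lim_{k\to\infty}\sum_E\big\|hL(E\lambda^kZ^{-1})\big\|_2^2=c_h(\Phi).
\]
\end{lemma}

\textit{Proof of Lemma~\ref{lem:lags}.}
For a fixed $X$ with $\|X\|_2<\infty$, both $\|\lambda^kX-[\lambda^kX]_+\|_2$ and $\|[\lambda^{-k}X]_+\|_2$ tend to $0$. By (\ref{eq:L}), it follows that $\|L(E\lambda^kZ^{-1})-\lambda^kUEZ^{-1}T\|_2\to0$. At each frequency,
\[
    \sum_E\|UEZ^{-1}T\|_\Fr^2=\|U\|_\Fr^2\,\|Z^{-1}T\|_\Fr^2=\nu\,\tr(T^*\Phi^{-1}T).
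\]
Multiply by $h^2$ and integrate. \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:ls}.}
Let $\chi_t=(z_{t-1},\dots,z_{t-p})$, $\Theta=-[F'_1\;\cdots\;F'_p]$ and $\varrho_t=-\sum_{k>p}F'_kz_{t-k}$. Then $\Sigma^{-1/2}y_t=\Theta\chi_t+\varrho_t+e_t$, and the least squares error is $(\Xi+\Xi')\hat\Gamma^{-1}$, where
\[
    \hat\Gamma=\frac1n\sum_t\chi_t\chi_t^\top,\qquad\Xi=\frac1n\sum_te_t\chi_t^\top,\qquad\Xi'=\frac1n\sum_t\varrho_t\chi_t^\top .
\]
We identify a block row $[X_1\;\cdots\;X_p]$ with the filter $\sum_kX_k\lambda^k$.

\emph{Mean covariance.} Let $H'$ be the filter from $(e,\xi)$ to $z$, and let $H$ be its value for the pair $(F,M_{\rm x})$. Then $HH^*=\Phi$. Inversion is locally Lipschitz in $\|\cdot\|_1$, so $\|H'-H\|_1\lesssim\e$. Define $\Gamma$ by $c\Gamma c^\top=\|cH\|_2^2=\|cZ\|_2^2$ for row vectors $c$. Its eigenvalues lie between two positive constants, uniformly in $p$.

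The standard deviation of $c\chi_t$ is the $\|\cdot\|_2$-norm of the part of $cH'$ with lags below $t$. For $t>2p$, it differs from $\|cH\|_2$ by at most $|c|\big(\|H'-H\|_1+\sum_{k>p}\|H_k\|_\Fr\big)$. The first $2p$ times contribute $O(p/n)$ to the average. Hence
\begin{equation}
\label{eq:meancov}
    \|\E\hat\Gamma-\Gamma\|_{\mathsf{op}}=O(\e)+o(1).
\end{equation}

\emph{The event $\mathcal{G}$.} The covariance matrix of $(z_t,e_t)_{t\le n}$ has bounded operator norm. By Isserlis' formula, every entry of $\hat\Gamma-\E\hat\Gamma$ and of $\Xi$ has second moment $O(1/n)$. The nonnegative quadratic form $\bar\varrho=n^{-1}\sum_t|\varrho_t|^2$ has mean $O(1/n)$, by the definition of $\mathcal{N}_n(\e)$. For polynomials of degree two in Gaussian variables, all $L^k$ norms with $1\le k<\infty$ are equivalent, with constants depending only on $k$ \cite[Chapter 5]{janson}.

Let $\mathcal{G}$ be the event that all these entries are at most $n^{-1/3}$ in absolute value and that $\bar\varrho\le n^{-1/2}$. Markov's inequality for a high moment and a union bound give $\mathbf{P}(\mathcal{G}^c)=O(n^{-2})$. On $\mathcal{G}$ we have $\|\hat\Gamma-\E\hat\Gamma\|_{\mathsf{op}}\lesssim pn^{-1/3}=o(1)$, and so $\|\hat\Gamma^{-1}-\Gamma^{-1}\|_{\mathsf{op}}=O(\e)+o(1)$. Least squares fitting is an orthogonal projection, which gives $\|\Xi'\hat\Gamma^{-1/2}\|_\Fr^2\le\bar\varrho$. Thus on $\mathcal{G}$,
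\[
    \|\hat F-F'\|_1\lesssim\sqrt p\,\big(\sqrt p\,n^{-1/3}+n^{-1/4}\big)+n^{-1/2}=o(1).
\]

\emph{The leading term.} Write $F'-\hat F=X^0+X^1$ with $X^0=\Xi\Gamma^{-1}$. The remainder $X^1$ consists of $\Xi(\hat\Gamma^{-1}-\Gamma^{-1})$, of $\Xi'\hat\Gamma^{-1}$, and of the tail of $F'$. Since $e_t$ is independent of the past, the rows of $\Xi$ are centered and uncorrelated, each with covariance $\E\hat\Gamma/n$. Therefore
\[
    \E\|X^0\|_2^2\lesssim\frac pn,\qquad\E\big[\|X^1\|_2^2;\mathcal{G}\big]\lesssim\big(\e^2+o(1)\big)\frac pn .
\]
This proves the first bound and reduces the second to $X^0$.

Let $(P_j)$ be an orthonormal basis of the $d_y\times(d_y+d_u)$ filters with lags $1,\dots,p$, for the norm $\|PZ\|_2$. It has $O(p)$ elements. By (\ref{eq:meancov}), the covariance of each row of $X^0$ is at most $(1+O(\e)+o(1))\Gamma^{-1}/n$. Hence
\[
    \E\|hLX^0\|_2^2\le\frac{1+O(\e)+o(1)}{n}\sum_j\|hLP_j\|_2^2 .
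\]
Let $m=\lceil\sqrt p\,\rceil$, let $\Pi$ be the projection onto lags $1,\dots,p+m$, and let $L'Y=hL(YZ^{-1})$. The filters $P_jZ$ are orthonormal, and $\|(I-\Pi)(P_jZ)\|_2\lesssim\sum_{k>m}\|Z_k\|_\Fr=o(1)$. It follows that
\[
    \Big(\sum_j\|hLP_j\|_2^2\Big)^{1/2}\le\|L'\Pi\|_{\mathsf{HS}}+o(\sqrt p),
\]
where $\|\cdot\|_{\mathsf{HS}}$ is the Hilbert--Schmidt norm. By Lemma~\ref{lem:lags}, $\|L'\Pi\|_{\mathsf{HS}}^2=p\,(c_h(\Phi)+o(1))$, which completes the proof. \hfill$\blacksquare$

\end{document}
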